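\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[mathscr]{eucal}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Imag}{Im}

\newcommand{\Pad}{{\mathscr P_\mathsf{ad}}}
\newcommand{\Xscr}{{\mathscr X}}
\newcommand{\Yscr}{{\mathscr Y}}
\newcommand{\Zscr}{{\mathscr Z}}
\newcommand{\Vc}{{V_\circ}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\dn}{{\mathsf d}}
\newcommand{\cqo}{c_\mathsf{qo}}
\newcommand{\Nte}{N_\mathsf{test}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[Saturation of hierarchical reduced-basis error estimators]{Saturation of hierarchical reduced-basis error estimators at nearly the Kolmogorov rate under analytic parameter dependence}
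\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical error estimators for the reduced basis method rest on a saturation property, which is usually assumed. We prove this property, for projection errors and at every parameter, whenever the solution depends analytically on $d<\infty$ parameters in a box. The best saturation constant attainable with $n$ additional functions equals the Kolmogorov $n$-width of the error, up to a constant and a power of a logarithm that depend on the problem and on the given reduced space. Then we compute a nearly optimal enrichment from snapshots alone. An expected number of $O(n\log n)$ solves gives $2n$ modes whose worst-case projection error is, with high probability, of order $\sqrt{\log n}\,\dn_n^{1-O(n^{-1/d})}$, where $\dn_n$ is the Kolmogorov width. The problem may be non-linear, non-affine and time-dependent. Among methods that use only snapshots, the loss in the exponent is optimal up to a logarithmic factor, and randomization is necessary. Finally, we treat an elliptic-parabolic battery model at the continuous level, assuming a compatible initial value and a unique solution with positive concentration. For this model we obtain an online-efficient hierarchical estimator whose effectivity is, with high probability, arbitrarily close to one on the whole parameter set.
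\end{abstract}

\maketitle

%%-----------------------------
\section{Introduction}
\label{Sec:1}
%%-----------------------------

Calibrating a model of a lithium-ion battery requires the solution of a coupled system of partial differential equations (PDEs) for many parameter values. The reduced basis (RB) method makes this affordable, provided that its error can be controlled cheaply. For non-polynomial reaction terms the usual residual bounds have no direct offline-online decomposition. Empirical interpolation \cite{BMNP04,CS10} restores the efficiency, but it adds an error that has to be controlled as well.

A model problem was studied by Azmi, Petrocchi and Volkwein \cite{APV23}. It reads
\begin{subequations}
\label{eq:system}
\begin{align}
y_t-\mu_1(\kappa_1y_x)_x-\mu_2f(y,q)&=0&&\text{in }Q_T:=(0,T)\times(0,L),\\
-\mu_3(\kappa_2q_x)_x+\mu_4f(y,q)&=0&&\text{in }Q_T,
\end{align}
\end{subequations}
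with $f(y,q)=\sqrt y\sinh q$ and a parameter $\bmu$ in a box $\Pad$. Following Hain, Ohlberger, Radic and Urban \cite{HORU19}, they estimate the error $E^\ell(\bmu)$ of a reduced solution by its distance $\Delta^{\ell,m}(\bmu)$ from a second reduced solution in a larger space. This is justified if the error $E^m(\bmu)$ of the latter has the \emph{saturation property}
\begin{equation}
\label{eq:sat}
E^m(\bmu)\le\sigma E^\ell(\bmu)\quad\text{for all }\bmu\in\Pad\text{ and some }\sigma<1.
\end{equation}
Two questions arise. The first is whether \eqref{eq:sat} can be satisfied at all. It does not follow from uniform convergence, because $E^\ell$ may have zeros. For snapshot spaces of stationary problems it always does. The existence of a suitable larger space is asserted without proof in \cite[Section~3.4]{HORU19}, and we shall see that it can fail for $C^\infty$ parameter dependence. The second question is how to build and certify the larger space when no error estimator is available for it. In \cite{APV23} the constant $\sigma$ is approximated from full-order solutions on a training grid. This is the expensive part of the offline phase, and it gives no guarantee between the grid points.

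For finite elements, hierarchical estimators and saturation are studied, e.g., in \cite{BS93,DN02}. For reduced bases, the weak greedy and POD-greedy methods inherit convergence rates from the Kolmogorov widths $\dn_n$; see \cite{BCDDPW11,Haa13}. They require the error, or a two-sided surrogate, to be maximized over $\Pad$. Likewise, the snapshot sets in \cite{NU26} are selected by maximizing a determinant over the whole solution set. The closest results on random sampling are \cite{CDDN20} and \cite{EIM26}. In \cite{CDDN20}, which also covers infinitely many parameters, the size of the training set is governed by the dimension of a polynomial space that resolves the solution map. In \cite{EIM26} a Remez inequality yields the a-priori rate $\exp(-cn^{1/d})$ for a randomized empirical interpolation method with $d$ parameters. Both guarantees are tied to polynomial approximation, whereas reduced bases are most useful when $\dn_n$ decays much faster.

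We answer both questions for solution maps that are analytic on a box in $\mathbb R^d$. The main contributions are the following.
\begin{enumerate}
\item[(i)] Saturation holds for projection errors. Given any reduced space, every larger space with worst-case error $\varepsilon$ satisfies \eqref{eq:sat} with $\sigma=O(\varepsilon\,|\ln\varepsilon|^p)$ as $\varepsilon\to0$. Up to the logarithm this is optimal (Theorem~\ref{thm:sat} and Corollary~\ref{cor:sat}). The implied constant and $p$ depend on the problem and on the given space, and our proof does not compute them.
\item[(ii)] An expected number of $O(n\log n)$ solves gives $2n$ modes of a proper orthogonal decomposition (POD) with $\varepsilon=O(\sqrt{\log n}\,\dn_n^{1-O(n^{-1/d})})$, with high probability (Theorem~\ref{thm:alg}). No residual is used. The method also returns an a-posteriori bound for $\varepsilon$, which is explicit in the constants of analyticity.
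\item[(iii)] Among methods that use only snapshots, the loss in this exponent is optimal up to a factor of order $(\log n)^{1/d}$, and deterministic methods attain no positive power of the width (Theorem~\ref{thm:lower}).
\item[(iv)] For \eqref{eq:system}, under Assumption~\ref{A1}, these results carry over to a Galerkin model with interpolated non-linearity. This gives \eqref{eq:sat} for the pair $(y,q)$, with arbitrarily small $\sigma$ and an online-efficient estimator (Theorem~\ref{thm:est}). Here time is continuous and errors refer to the exact solution.
\end{enumerate}

Section~\ref{Sec:2} introduces the coupled system and the general setting. In Section~\ref{Sec:3} we construct the reduced spaces and the reduced model. Saturation and the error estimator are the subject of Section~\ref{Sec:4}, and consequences for parameter optimization follow in Section~\ref{Sec:5}. We conclude in Section~\ref{Sec:6}. The proofs that are specific to \eqref{eq:system} are collected in Appendix~\ref{Sec:A}.

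%%-----------------------------
\section{The coupled elliptic-parabolic PDE}
\label{Sec:2}
%%-----------------------------

In this section we state the model problem and isolate the property on which the general theory is built.

\subsection{The weak formulation}

Let $\Omega:=(0,L)$, $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $\Vc:=\{\varphi\in V\,|\,\varphi(0)=0\}$ with $\|\varphi\|_\Vc:=\|\varphi'\|_H$. We set $\hat a^i(\varphi,\phi):=\int_\Omega\kappa_i\varphi'\phi'\,\mathrm dx$ for $i=1,2$. As in \cite{APV23}, the state $y$ has homogeneous Neumann conditions, while $q(t,0)=0$ and $\mu_3\kappa_2(L)q_x(t,L)=u(t)$. A weak solution consists of a non-negative $y\in L^2(0,T;V)\cap H^1(0,T;V')\cap C(\overline Q_T)$ with $y(0)=y_\circ$ and of $q\in L^\infty(0,T;\Vc)$ such that, for almost all $t$,
\begin{subequations}
\label{eq:weak}
\begin{align}
\langle y_t,\varphi\rangle_{V',V}+\mu_1\hat a^1(y,\varphi)&=\mu_2\langle f(y,q),\varphi\rangle_H&&\text{for all }\varphi\in V,\\
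\label{eq:weak-b}
\mu_3\hat a^2(q,\varphi)+\mu_4\langle f(y,q),\varphi\rangle_H&=u(t)\varphi(L)&&\text{for all }\varphi\in\Vc.
\end{align}
\end{subequations}

\begin{assum}
\label{A1}
\hfill
\begin{enumerate}
\item[1)] The set $\Pad\subset(0,\infty)^4$ is a compact box with non-empty interior. The input $u\in L^\infty(0,T)$ is fixed, and $\kappa_1,\kappa_2\in C^{0,1}(\overline\Omega)$ are positive.
\item[2)] The initial value $y_\circ\in H^2(\Omega)$ is positive on $\overline\Omega$, and $y_\circ'(0)=y_\circ'(L)=0$.
\item[3)] For each $\bmu\in\Pad$ there is a unique weak solution $(y(\bmu),q(\bmu))$, and $y(\bmu)>0$ on $\overline Q_T$.
\end{enumerate}
\end{assum}

\begin{rem}
Item 3) is \cite[Assumption~3]{APV23} together with positivity. For short time horizons we refer to \cite[Section~2.2]{APV23}. Item 2) asks for more regularity than \cite{APV23} does, but it covers the constant initial values used there.\hfill$\Diamond$
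\end{rem}

\subsection{Analytic dependence on the parameter}

Let $X$ be a real separable Hilbert space, let $I$ be a finite measure space, and set $\Xscr:=L^2(I;X)$. The set $I$ is a single point for stationary problems, and a time interval or a time grid for evolution problems. We consider a map $z:\Pad\to\Xscr$ on a box $\Pad\subset\mathbb R^d$, which we identify affinely with $[-1,1]^d$. An evaluation of $z$ is called a \emph{solve}. For $\theta\in\mathbb C^d$ the vector $\cos\theta$ is formed component-wise, and $\zeta(\theta):=z(\cos\theta)$.

\begin{assum}
\label{A2}
There are $\rho,M>0$ such that $z$ has a holomorphic extension, with values in the complexification of $\Xscr$ and norm at most $M$, to the polyellipse $\{\cos\theta:|\Imag\theta|_\infty<\rho\}$.
\end{assum}

Every map that is holomorphic near $\Pad$ satisfies this assumption. For \eqref{eq:weak} we take $X:=V\times\Vc\times V$, $I:=(0,T)\times\{1,2\}$ and
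\begin{equation}
\label{eq:z}
z(\bmu)(t,1):=\Big(y(t),q(t),\frac{\mu_4}{\mu_3}f(y(t),q(t))\Big),\qquad z(\bmu)(t,2):=\big(y_t(t),0,0\big).
\end{equation}
Thus the snapshots include the non-linearity, as in \cite{CS10}, and the time derivative, in the spirit of \cite{KV01}. The next result is proved in Appendix~\ref{Sec:A.1}.

\begin{prop}
\label{prop:hol}
Under Assumption~\emph{\ref{A1}}, the map \eqref{eq:z} satisfies Assumption~\emph{\ref{A2}}. Moreover, $y(\bmu)$ and $q(\bmu)$ are bounded in $L^\infty(0,T;V)$ and $y(\bmu)$ is bounded away from zero, uniformly in $\bmu\in\Pad$.
\end{prop}

For a closed subspace $W\subset X$ let $\Pi_W$ be the orthogonal projection and $\Pi_W^\perp:=\Id-\Pi_W$. Both act pointwise on $\Xscr$. The projection error, its maximum and the Kolmogorov width are
\begin{equation*}
e_W(\bmu):=\|\Pi_W^\perp z(\bmu)\|_\Xscr,\qquad\varepsilon(W):=\max_{\bmu\in\Pad}e_W(\bmu),\qquad\dn_n:=\inf_{\dim W\le n}\varepsilon(W).
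\end{equation*}
If Assumption~\ref{A2} holds and $\varepsilon:=\varepsilon(W)>0$, then
\begin{equation}
\label{eq:three}
\|\Pi_W^\perp\zeta(\theta)\|_\Xscr\le\varepsilon\,(M/\varepsilon)^{|\Imag\theta|_\infty/\rho}\quad\text{for }|\Imag\theta|_\infty<\rho.
\end{equation}
Indeed, for $\theta=\theta'+\mathrm i\theta''$ with $\theta''\ne0$ this is the three lines theorem for $w\mapsto\Pi_W^\perp\zeta(\theta'+w\theta''/|\theta''|_\infty)$ on the strip $0\le\Imag w<\rho$.

%%-----------------------------
\section{The reduced-order discretization}
\label{Sec:3}
%%-----------------------------

We first construct reduced spaces from snapshots and show that the construction is nearly optimal. Then we formulate the reduced model for \eqref{eq:weak}.

\subsection{The construction of the reduced spaces}
\label{Sec:3.1}

For $\theta\in[0,\pi]^d$ define the POD operator
\begin{equation*}
\mathcal C(\theta)\varphi:=\int_I\langle\zeta(\theta)(t),\varphi\rangle_X\,\zeta(\theta)(t)\,\mathrm dt\quad\text{for }\varphi\in X.
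\end{equation*}
It is non-negative and of trace class, and $\tr(\mathcal C(\theta)\Pi_W^\perp)=e_W(\cos\theta)^2$. The eigenvalues $\lambda_1(\mathcal S)\ge\lambda_2(\mathcal S)\ge\ldots$ of a non-negative trace class operator $\mathcal S$ satisfy
\begin{equation}
\label{eq:fan}
\sum_{i>j}\lambda_i(\mathcal S)=\min_{\dim W\le j}\tr(\mathcal S\Pi_W^\perp).
\end{equation}
For fixed $n\in\mathbb N$ we set
\begin{gather*}
\Lambda(\mathcal S):=\frac1n\sum_{i>n}\lambda_i(\mathcal S),\qquad\lev_{\mathcal S}(\mathcal C):=\lim_{\lambda\downarrow\Lambda(\mathcal S)}\tr\big(\mathcal C(\mathcal S+\lambda)^{-1}\big)\in[0,\infty],\\
G(\mathcal S):=\{\theta\in[0,\pi]^d:\lev_{\mathcal S}(\mathcal C(\theta))\le1\}.
\end{gather*}
The quantity $\lev$ is the ridge leverage score of Cohen, Musco and Musco \cite{CMM17}, applied here to whole trajectories. It depends only on inner products of snapshots. The set $G(\mathcal S)$ consists of the parameters that are well represented by the snapshots in $\mathcal S$.

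We divide $[0,\pi]^d$ into $s^d$ cubes of side $\pi/s$. Algorithm~\ref{alg} continues until, with high probability, half of each cube is well represented. Analyticity will take care of the other half.

\begin{algorithm}[ht]
\caption{(Adaptive POD sampling)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n,s\in\mathbb N$ and a failure probability $\eta\in(0,1)$;
\STATE Mark all cubes as active, and set $r\gets0$, $\Nte\gets\lceil8\ln(4s^d/\eta)\rceil$;
\WHILE{some cube is active}
\STATE Draw $\theta^1,\dots,\theta^{64n}$ independently and uniformly from the union of the active cubes;
\STATE Set $r\gets r+1$ and $\mathcal S_r\gets\sum_i\mathcal C(\theta^i)$;
\STATE In each active cube draw $\Nte$ new independent uniform points, and deactivate the cube if at least $3\Nte/4$ of them lie in $G(\mathcal S_r)$;
\ENDWHILE
\STATE Set $R\gets r$ and $\mathcal S\gets\mathcal S_1+\dots+\mathcal S_R$;
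\RETURN the spans $W_j$ of the $j$ leading eigenvectors of $\mathcal S$ and the numbers $\tau_j:=(\lambda_{j+1}(\mathcal S)+\max_r\Lambda(\mathcal S_r))^{1/2}$ for $j\le2n$.
\end{algorithmic}
\end{algorithm}

For $\beta\in(0,1]$ and $b:=\min\{1,\rho s/(2\pi)\}$ we define
\begin{equation}
\label{eq:gamma}
\gamma(s,\beta):=\frac{\pi b}{\rho s}\cdot\frac{1+\ln(1+3d/\beta)}{\ln\coth(\pi/(4b))}\le\frac{c_\rho\ln(2d/\beta)}{s},
\end{equation}
where $c_\rho$ depends only on $\rho$.

\begin{thm}
\label{thm:alg}
Let Assumption~\emph{\ref{A2}} hold and $\gamma:=\gamma(s,1/2)$.
\begin{enumerate}
\item[1)] Algorithm~\emph{\ref{alg}} terminates almost surely. The expected number of solves is at most $64n(3+\log_2s^d)+2s^d\Nte$.
\item[2)] With probability at least $1-\eta$ we have $R\le\log_2(4s^d/\eta)$ and
\begin{equation}
\label{eq:cert}
\varepsilon(W_j)\le\bar\varepsilon_j:=M\min\{1,\tau_j/M\}^{1/(1+\gamma)}\quad\text{for all }j\le2n.
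\end{equation}
\item[3)] We always have $\tau_{2n}\le8\sqrt{R+1}\,\dn_n$, and $\tau_j\le8\sqrt{nR+1}\,\dn_j$ for $j\le n$.
\end{enumerate}
In particular, for $s=\lfloor n^{1/d}\rfloor$ the expected number of solves is $O(n\log(2n/\eta))$, and with probability at least $1-\eta$
\begin{equation*}
\varepsilon(W_{2n})\le\bar\varepsilon_{2n}\le8\sqrt{\log_2(8n/\eta)}\;M\Big(\frac{\dn_n}M\Big)^{1/(1+\gamma)}\quad\text{with }\gamma\le2c_\rho\ln(4d)\,n^{-1/d}.
\end{equation*}
\end{thm}

The proof needs two lemmas. The first adapts the leave-one-out analysis of uniform sampling from \cite{CLMMPS15,CMM17}. We shall use that
\begin{equation}
\label{eq:lev}
\tr(\mathcal C\Pi)\le\lev_{\mathcal S}(\mathcal C)\,\big(\|\Pi\mathcal S\Pi\|+\Lambda(\mathcal S)\big)
\end{equation}
for every orthogonal projection $\Pi$, if the score is finite. To see this, let $\mathcal T:=\mathcal S+\lambda$ with $\lambda>\Lambda(\mathcal S)$. Then $\tr(\mathcal C\Pi)\le\tr(\mathcal T^{-1/2}\mathcal C\mathcal T^{-1/2})\,\|\mathcal T^{1/2}\Pi\mathcal T^{1/2}\|$, and the last norm equals $\|\Pi\mathcal T\Pi\|$.

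\begin{lem}
\label{lem:loo}
Let $\theta^1,\dots,\theta^k$ be independent with a common law $\nu$. Then the expected $\nu$-measure of the complement of $G(\sum_{i=1}^k\mathcal C(\theta^i))$ is at most $8n/(k+1)$.
\end{lem}

\begin{proof}
Draw one more point $\theta^0$, and set $\mathcal C_i:=\mathcal C(\theta^i)$, $\mathcal S:=\sum_{i=0}^k\mathcal C_i$ and $\mathcal S^i:=\mathcal S-\mathcal C_i$. For $\lambda>\Lambda(\mathcal S)$ we have $\tr(\mathcal S(\mathcal S+\lambda)^{-1})\le n+n\Lambda(\mathcal S)/\lambda\le2n$. Hence $\lev_{\mathcal S}(\mathcal C_i)>1/4$ for at most $8n$ indices. By exchangeability it suffices to show that $\theta^i\in G(\mathcal S^i)$ for every other index $i$.

Let $\Pi=\Pi_W^\perp$ attain the minimum in \eqref{eq:fan} for $\mathcal S^i$ and $j=n$. Both $\|\Pi\mathcal S\Pi\|$ and $n\Lambda(\mathcal S)$ are at most $\tr(\mathcal S\Pi)$. So \eqref{eq:lev} gives $\tr(\mathcal C_i\Pi)\le\frac12\tr(\mathcal S\Pi)$, and therefore
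\begin{equation*}
n\Lambda(\mathcal S^i)=\tr(\mathcal S^i\Pi)\ge\tfrac12\tr(\mathcal S\Pi)\ge\tfrac12n\Lambda(\mathcal S).
\end{equation*}
Let $\lambda>\Lambda(\mathcal S^i)$ and $\mathcal T:=\mathcal S+2\lambda$. Since $2\lambda>\Lambda(\mathcal S)$, we have $\tr(\mathcal C_i\mathcal T^{-1})\le\frac14$, and in particular $\mathcal C_i\le\frac14\mathcal T$. Thus $\mathcal S^i+\lambda\ge\frac12(\mathcal T-\mathcal C_i)\ge\frac38\mathcal T$, which yields $\tr(\mathcal C_i(\mathcal S^i+\lambda)^{-1})\le\frac23$.
\end{proof}

The second lemma is of Logvinenko--Sereda type; cf.\ \cite{Kov01}. The reduction to a segment goes back to Brudnyi and Ganzburg \cite{BG73}.

\begin{lem}
\label{lem:prop}
Let Assumption~\emph{\ref{A2}} hold. Suppose that $e_W(\cos\theta)\le\tau$ on a subset of relative measure at least $\beta>0$ in each of the $s^d$ cubes. Then $\varepsilon(W)\le M(\tau/M)^{1/(1+\gamma(s,\beta))}$.
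\end{lem}

\begin{proof}
Set $g:=\Pi_W^\perp\zeta$ and $\varepsilon:=\varepsilon(W)\le M$. We may assume $0<\tau<\varepsilon$. Choose $\theta^*$ with $\|g(\theta^*)\|_\Xscr=\varepsilon$ and a closed cube $Q$ containing it, and let $G:=\{\theta\in Q:\|g(\theta)\|_\Xscr\le\tau\}$. In polar coordinates about $\theta^*$, the ratio $|G|/|Q|$ is a weighted average of the numbers $d\int_0^1\bm1_G(\theta^*+tv)\,t^{d-1}\,\mathrm dt$ with $\theta^*+v\in\partial Q$. Hence there is a $v$ with $|v|_\infty\le\pi/s$ such that the compact set $\Sigma:=\{t\in[0,1]:\theta^*+tv\in G\}$ has measure $|\Sigma|\ge\beta/d$.

The function $h(w):=\varepsilon^{-2}\langle g(\theta^*+wv),g(\theta^*)\rangle_\Xscr$ is holomorphic near the strip $|\Imag w|\le b$. It satisfies $h(0)=1$ and $|h|\le\tau/\varepsilon$ on $\Sigma$. By \eqref{eq:three},
\begin{equation*}
\ln|h|\le B:=\frac{\pi b}{\rho s}\ln\frac M\varepsilon\quad\text{on the strip}.
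\end{equation*}
Consider the Green potential
\begin{equation*}
\Gamma(w):=\frac1{|\Sigma|}\int_\Sigma\ln\Big|\coth\frac{\pi(w-t)}{4b}\Big|\,\mathrm dt.
\end{equation*}
It is bounded and continuous on the strip, harmonic off $\Sigma$, and zero for $|\Imag w|=b$. Moreover, $\Gamma(0)\ge\ln\coth(\pi/(4b))$. For real $w$ we use $\coth x\le1+1/x$, $b\le1$ and rearrangement to get
\begin{equation*}
\Gamma(w)\le\frac2{|\Sigma|}\int_0^{|\Sigma|/2}\ln\Big(1+\frac4{\pi r}\Big)\mathrm dr\le1+\ln\Big(1+\frac{3d}\beta\Big)=:\bar\Gamma.
\end{equation*}
The function $\ln|h|-B+(B+\ln(\varepsilon/\tau))\,\Gamma/\bar\Gamma$ is subharmonic off $\Sigma$ and bounded above. It is non-positive on $\Sigma$ and on the two boundary lines. By the Phragm\'en--Lindel\"of principle it is non-positive at $w=0$. This gives
\begin{equation*}
\ln(\varepsilon/\tau)\le B\,\bar\Gamma/\Gamma(0)\le\gamma(s,\beta)\ln(M/\varepsilon),
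\end{equation*}
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
1) Let $N_r$ be the number of active cubes at the start of round $r$, so that $N_1=s^d$. Given $\mathcal S_r$, Markov's inequality shows that an active cube $Q$ stays active with probability at most $4|Q\setminus G(\mathcal S_r)|/|Q|$. We sum over the active cubes and apply Lemma~\ref{lem:loo} with $k=64n$, conditionally on the earlier rounds. This yields $\mathbb EN_{r+1}\le\frac12\mathbb EN_r$. Consequently, $\mathbb E\sum_rN_r\le2s^d$ and $\mathbb P(R>r)\le s^d2^{-r}$. The latter implies $\mathbb ER\le3+\log_2s^d$. The number of solves is $64nR+\Nte\sum_rN_r$, which proves 1).

2) By the same tail estimate, the bound on $R$ fails with probability at most $\eta/2$. If $|Q\cap G(\mathcal S_r)|<|Q|/2$, Hoeffding's inequality shows that $Q$ is deactivated in round $r$ with conditional probability at most $e^{-\Nte/8}\le\eta/(4s^d)$. The expected number of tests is at most $2s^d$. Hence, with probability at least $1-\eta/2$, every cube has at least half of its volume in some $G(\mathcal S_r)$. For $\theta\in G(\mathcal S_r)$ and $\Pi=\Pi_{W_j}^\perp$, we infer from \eqref{eq:lev} and $\mathcal S_r\le\mathcal S$ that
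\begin{equation*}
e_{W_j}(\cos\theta)^2\le\|\Pi\mathcal S\Pi\|+\Lambda(\mathcal S_r)\le\tau_j^2.
\end{equation*}
Now Lemma~\ref{lem:prop} and $\varepsilon(W_j)\le M$ give \eqref{eq:cert}.

3) By \eqref{eq:fan} we have $\Lambda(\mathcal S_r)\le64\,\dn_n^2$ and $\sum_{i>j}\lambda_i(\mathcal S)\le64nR\,\dn_j^2$. Hence $\lambda_{j+1}(\mathcal S)\le64nR\,\dn_j^2$ and $\lambda_{2n+1}(\mathcal S)\le64R\,\dn_n^2$. The final assertion follows from $n^{1/d}/2\le s\le n^{1/d}$.
\end{proof}

\begin{rem}
\label{rem:rates}
Let $\eta$ be fixed. On the event in Theorem~\ref{thm:alg}-2) the following holds.
\begin{enumerate}
\item[1)] Take $s=\lfloor n^{1/d}\rfloor$ and $a>0$. If $\dn_n=O(e^{-cn^a})$, then $\varepsilon(W_n)\le e^{-(c-o(1))n^a}$ with the same $c$. If $\dn_n=O(n^{-a})$, then $\varepsilon(W_{2n})=O(n^{-a}\sqrt{\log n})$.
\item[2)] For fixed $s$ we have $\bar\varepsilon_{2n}=O(\dn_n^{1/(1+\gamma)})$, at an expected cost of $O(n)$ solves. This bound tends to zero, because $z(\Pad)$ is compact in $\Xscr$.
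\end{enumerate}
The algorithm itself uses neither $\rho$ nor $M$. They enter only the bound \eqref{eq:cert}.\hfill$\Diamond$
\end{rem}

\subsection{Optimality of the construction}
\label{Sec:3.2}

In this subsection $I$ is a single point, $X=\ell^2(\mathbb N)$, $\Pad=[-1,1]^d$ and $M=1$, and $\rho$ is fixed. A \emph{snapshot method with budget $K$} evaluates $z$ at no more than $K$ parameters and returns a space $W$ of dimension at most $m$. Here $m$ is fixed but arbitrary. Each parameter, and $W$ itself, may depend measurably on the earlier snapshots and on a random seed. Let $D_j$ be the number of $\alpha\in\mathbb Z^d$ with $|\alpha|_1\le j$.

\begin{thm}
\label{thm:lower}
Consider a snapshot method with budget $K$, and let $C,\gamma\ge0$. Suppose that for every $z$ satisfying Assumption~\emph{\ref{A2}} it achieves $\varepsilon(W)\le C\,\dn_1^{1/(1+\gamma)}$ with probability at least $1/2$. Then the method is not deterministic, and
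\begin{equation}
\label{eq:lower}
\gamma\ge\sup_{j\ge1}\frac{\ln(D_j/(16K))}{2\pi j\sinh\rho}\ge\frac{K^{-1/d}}{160\sinh\rho}.
\end{equation}
\end{thm}

\begin{proof}
Suppose first that the method is deterministic, and run it on $z=0$. Choose a small non-zero polynomial $\phi$ that vanishes at the sampled parameters and a unit vector $w\perp W$. For $z=\phi w$ the method returns the same space, and $\dn_1=0<\varepsilon(W)$. This is a contradiction.

For the second inequality in \eqref{eq:lower} take $j=di$ with $i=\lceil16K^{1/d}\rceil\le17K^{1/d}$, so that $D_j\ge(2i+1)^d\ge2^d\cdot16K$. To prove the first, fix $j$ with $D_j>16K$ and set $b:=(16K/D_j)^{1/2}<1$ and $a:=\pi\sinh\rho$. We shall hide a peak in Gaussian noise.

\emph{Step 1: the peak.} Let $\mathbb T_j$ be the space of real trigonometric polynomials with frequencies $\pi\alpha$, $|\alpha|_1\le j$. We equip it with the norm $\|\cdot\|$ of $L^2(\Pad)$ for the uniform probability measure. Its dimension is $D_j$, and
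\begin{equation}
\label{eq:nik}
|\phi(\bmu)|\le D_j^{1/2}e^{\pi j|\Imag\bmu|_\infty}\|\phi\|\quad\text{for }\phi\in\mathbb T_j,\ \bmu\in\mathbb C^d.
\end{equation}
Evaluation at $\xi\in\Pad$ is represented by $D_j\psi_\xi$, where $\psi_\xi(\bmu):=D_j^{-1}\sum_{|\alpha|_1\le j}e^{\mathrm i\pi\alpha\cdot(\bmu-\xi)}$. For a set $Y$ of at most $K$ parameters, let $P_Y^j$ be the orthogonal projection in $\mathbb T_j$ onto the span of their representers. Then $P_Y^j\phi$ is the interpolant of $\phi$ on $Y$ with minimal norm.

If $(\phi_i)$ is an orthonormal basis of that span, then $\|P_Y^j\psi_\xi\|^2=D_j^{-2}\sum_i\phi_i(\xi)^2$. The mean of this quantity over $\xi$ is at most $K/D_j^2$. By \eqref{eq:nik} and Markov's inequality, $\max_\Pad|P_Y^j\psi_\xi|\le b$ for all $\xi$ outside a set of probability at most $1/16$. For every $k\in\mathbb N$ the power $(P_Y^j\psi_\xi)^k\in\mathbb T_{jk}$ interpolates $\psi_\xi^k$ on $Y$. Hence, for those $\xi$,
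\begin{equation}
\label{eq:hidden}
\|P_Y^{jk}\psi_\xi^k\|\le b^k.
\end{equation}

\emph{Step 2: a random solution map.} Let $\xi$ be uniform in $\Pad$, and let $w$ be uniform among the first $N:=32m$ unit vectors. Let $g=(g_1,\dots,g_N,0,\dots)$ have standard Gaussian components in $\mathbb T_{jk}$. All these objects are independent. Define
\begin{equation*}
z:=A\,(\psi_\xi^kw+8b^kg),\qquad z_0:=8Ab^kg,\qquad A:=\frac{e^{-ajk}}{1+8B},\qquad B:=4\sqrt N\,D_{jk}.
\end{equation*}
With probability at least $15/16$ we have $\sum_i\|g_i\|^2\le16ND_{jk}$. Call such a realization admissible. On the polyellipse we have $|\Imag\bmu|_\infty\le\sinh\rho$ and $|\psi_\xi|\le e^{aj}$. So, by \eqref{eq:nik}, an admissible $z$ satisfies Assumption~\ref{A2} with $M=1$. Since $\psi_\xi(\xi)=1$, it also satisfies
\begin{equation}
\label{eq:adm}
\dn_1\le\delta_k:=(be^{-aj})^k\quad\text{and}\quad\varepsilon(W)\ge A\dist(w,W)-\delta_k\text{ for every }W.
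\end{equation}

\emph{Step 3: the method misses the peak.} Let $\mathcal E$ be the event that the sampled set $Y$ satisfies \eqref{eq:hidden} and that the output satisfies $\dist(w,W)^2\ge1/2$. If the method is run on $z_0$, then $(Y,W)$ is independent of $(\xi,w)$, and $\mathbb E\|\Pi_Ww\|^2\le m/N=1/32$. Together with Step~1 this gives $\mathbb P(\mathcal E)\ge7/8$.

To compare with the run on $z$, fix $\xi$, $w$ and the seed. Stop the method just before any solve that would violate \eqref{eq:hidden}. The left-hand side of \eqref{eq:hidden} increases with $Y$, so $\mathcal E$ is determined by the stopped data. Apply the Gram--Schmidt process in $\mathbb T_{jk}$ to the representers of the sampled parameters, omitting dependent ones. This gives orthonormal functions $\phi_1,\phi_2,\dots$, each determined by the earlier data. The data are equivalent to the successive coefficients, in $\mathbb R^N$, of the sampled map divided by $8Ab^k$. Conditionally on the past, the $i$-th coefficient is Gaussian with identity covariance. Its mean is zero for $z_0$ and $\langle\psi_\xi^k,\phi_i\rangle\,w/(8b^k)$ for $z$. By \eqref{eq:hidden} and the chain rule, the relative entropy of the two laws is at most $1/128$. By Pinsker's inequality their total variation distance is at most $1/16$.

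Thus, with probability at least $7/8-1/16-1/16=3/4$, the map $z$ is admissible and $\mathcal E$ occurs in the run on $z$. By Fubini's theorem there is one admissible $z$ for which $\mathcal E$ has probability at least $3/4$. For this $z$, the hypothesis and \eqref{eq:adm} imply
\begin{equation*}
A/\sqrt2\le\delta_k+C\delta_k^{1/(1+\gamma)}\le(1+C)\,\delta_k^{1/(1+\gamma)}.
\end{equation*}
The number $B$ grows polynomially in $k$. Taking $k$-th roots and letting $k\to\infty$, we obtain $aj\,(1+\gamma)\ge aj+\ln(1/b)$. This is the first inequality in \eqref{eq:lower}.
\end{proof}

\begin{rem}
Since $\dn_n\le\dn_1$, the theorem applies to guarantees in terms of any $\dn_n$. Run Algorithm~\ref{alg} with $s=\lfloor n^{1/d}\rfloor$ and $\eta=1/4$, and abort it at four times the bound in Theorem~\ref{thm:alg}-1). This is a snapshot method with $K=O(n\log n)$ and success probability at least $1/2$. For fixed $d$ and $\rho$ and large $K$, the infimum of all attainable $\gamma$ therefore lies between $c\,K^{-1/d}$ and $c'(K/\log K)^{-1/d}$. The choice $j=1$ in \eqref{eq:lower} shows that, for a fixed budget, the growth like $\ln d$ in \eqref{eq:gamma} cannot be avoided either.\hfill$\Diamond$
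\end{rem}

\subsection{The reduced model}
\label{Sec:3.3}

We return to \eqref{eq:weak} and \eqref{eq:z}. For a finite-dimensional $W\subset V\times\Vc\times V$, let $V^m$, $V_\circ^m$ and $F^m$ be its three coordinate projections.

A reduced concentration need not be positive, so we cut off the non-linearity. Fix $\tilde f(\mathrm y,\mathrm q):=f_1(\mathrm y)f_2(\mathrm q)$, where $f_1,f_2\in C^2(\mathbb R)$ are bounded together with two derivatives, $f_1\ge0$ and $f_2'\ge0$. We require that $\tilde f=f$ on the range of all exact solutions, which is possible by Proposition~\ref{prop:hol}.

Given a linear operator $\mathcal I:C(\overline\Omega)\to H$, the reduced solution $(y^m,q^m)\in H^1(0,T;V^m)\times L^\infty(0,T;V_\circ^m)$ solves, for almost all $t$,
\begin{subequations}
\label{eq:rom}
\begin{align}
\label{eq:rom-a}
\langle y^m_t,\varphi\rangle_H+\mu_1\hat a^1(y^m,\varphi)&=\mu_2\langle\mathcal I\tilde f(y^m,q^m),\varphi\rangle_H,&&\varphi\in V^m,\\
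\label{eq:rom-b}
\mu_3\hat a^2(q^m,\varphi)+\mu_4\langle\mathcal I\tilde f(y^m,q^m),\varphi\rangle_H&=u(t)\varphi(L),&&\varphi\in V_\circ^m.
\end{align}
\end{subequations}
The value $y^m(0)$ is the $V$-orthogonal projection of $y_\circ$ onto $V^m$. We write $|\!|\!|\cdot|\!|\!|$ for the norm of $L^2(0,T;V\times\Vc)$ and set $E^m(\bmu):=|\!|\!|(y-y^m,q-q^m)|\!|\!|$. The proof of the next result is given in Appendix~\ref{Sec:A.2}.

\begin{prop}
\label{prop:qo}
Let Assumption~\emph{\ref{A1}} hold. There are constants $c_0$ and $\cqo$, independent of $W$ and $\bmu$, with the following property. For every finite-dimensional $W$ there is an operator $\mathcal I$, using at most $4\dim W+c_0$ point values, such that \eqref{eq:rom} is uniquely solvable and
\begin{equation*}
E^m(\bmu)\le\cqo\,e_W(\bmu)\quad\text{for all }\bmu\in\Pad.
\end{equation*}
\end{prop}

All matrices in \eqref{eq:rom} can be assembled offline, and their size depends only on $\dim W$. In this sense the model is online-efficient.

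%%-----------------------------
\section{Hierarchical a-posteriori error estimation}
\label{Sec:4}
%%-----------------------------

Section~\ref{Sec:3} controls the absolute error of the larger space. We now show that this also controls its error relative to any given smaller space.

\subsection{The saturation property}
\label{Sec:4.1}

Let $\Zscr$ be the closed linear span of $z(\Pad)$ in $\Xscr$. For $p\in\mathbb N$ we define
\begin{equation*}
\chi_p(t):=t\,\big(p+1+\ln(M/t)\big)^p\quad\text{for }t\in(0,M],\qquad\chi_p(0):=0.
\end{equation*}
This function is continuous and increasing.

\begin{thm}
\label{thm:sat}
Let Assumption~\emph{\ref{A2}} hold, and let $U\subset X$ be a closed subspace. There are $C>0$ and $p\in\mathbb N$, depending on $z$ and $U$, such that
\begin{equation}
\label{eq:main}
e_W(\bmu)\le C\chi_p\big(\varepsilon(W)\big)\,e_U(\bmu)\quad\text{for all }\bmu\in\Pad\text{ and all closed }W\supset U.
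\end{equation}
More generally, let $|\cdot|$ be a continuous seminorm on $\Zscr$ whose null space lies in $L^2(I;U)$. Then \eqref{eq:main} holds with $|z(\bmu)|$ in place of $e_U(\bmu)$, and with $C$ and $p$ depending also on $|\cdot|$.
\end{thm}

We use two classical results on real-analytic functions.
\begin{enumerate}
\item[(F)] For a compact cube $Q\subset\mathbb R^d$, the ring of germs of real-analytic functions on neighborhoods of $Q$ is Noetherian (Frisch \cite[Th\'eor\`eme~I.9]{Fri67}).
\item[(M)] For an open set $\mathcal O\subset\mathbb R^d$, the ideal generated in the Fr\'echet space $C^\infty(\mathcal O)$ by finitely many real-analytic functions is closed (Malgrange \cite[Chapter~VI, Theorem~1.1]{Mal66}).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
The first assertion is the case $|v|=\|\Pi_U^\perp v\|_\Xscr$ of the second. Let $\mathscr N$ be the null space of $|\cdot|$ and $\mathscr N^\perp\subset\Zscr'$ its annihilator. Let $\Phi\subset\Zscr'$ be the linear space of functionals that are bounded by a multiple of $|\cdot|$. By the Hahn--Banach theorem their common kernel is $\mathscr N$. Since $\Zscr$ is a Hilbert space, $\Phi$ is dense in $\mathscr N^\perp$.

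Let $Q:=[-2\pi,2\pi]^d$, with interior $\mathcal O$. The functions $\phi\circ\zeta$, $\phi\in\Phi$, are real-analytic. By (F), the ideal that they generate is generated by finitely many of them, say $g_i=\phi_i\circ\zeta$ for $i=1,\dots,k$. By the definition of $\Phi$,
\begin{equation}
\label{eq:gen}
\sum_{i=1}^k|g_i(\theta)|\le c_1|\zeta(\theta)|\quad\text{for all }\theta\in\mathbb R^d.
\end{equation}
Let $\mathscr J$ be the ideal generated by $g_1,\dots,g_k$ in $C^\infty(\mathcal O)$. It contains $\phi\circ\zeta$ for all $\phi\in\Phi$, and it is closed by (M). The map $\phi\mapsto\phi\circ\zeta$ is continuous from $\Zscr'$ to $C^\infty(\mathcal O)$. Hence $\phi\circ\zeta\in\mathscr J$ for all $\phi\in\mathscr N^\perp$.

The map $(a_i)\mapsto\sum_ia_ig_i$ is a continuous linear surjection from $C^\infty(\mathcal O)^k$ onto the Fr\'echet space $\mathscr J$, so it is open. Thus the image of the set of all $(a_i)$ with $\max_i|a_i|<1$ on $[0,\pi]^d$ is a neighborhood of zero in $\mathscr J$. By scaling and \eqref{eq:gen}, there are $p\in\mathbb N$ and $c_2>0$ such that
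\begin{equation}
\label{eq:div}
|\phi(\zeta(\theta))|\le c_2\,\|\phi\circ\zeta\|_{C^p(Q)}\,|\zeta(\theta)|\quad\text{for all }\phi\in\mathscr N^\perp,\ \theta\in[0,\pi]^d.
\end{equation}

Now let $W\supset U$ with $\varepsilon:=\varepsilon(W)>0$; the case $\varepsilon=0$ is trivial. For a unit vector $\psi\in\Xscr$ define $\phi(v):=\langle\Pi_W^\perp v,\psi\rangle_\Xscr$. Since $\mathscr N\subset L^2(I;W)$, we have $\phi\in\mathscr N^\perp$. By \eqref{eq:three}, $|\phi\circ\zeta|\le3\varepsilon$ on every polydisc with real center and radius $\rho/(2+\ln(M/\varepsilon))$. Cauchy's estimates give $\|\phi\circ\zeta\|_{C^p(Q)}\le c_3\chi_p(\varepsilon)$, where $c_3$ depends only on $p$, $d$ and $\rho$. We insert this into \eqref{eq:div} and take the supremum over $\psi$.
\end{proof}

For $\dim U=\ell$, consider all spaces $W\supset U$ with $\dim W\le\ell+n$. Let $\sigma_n(U)$ be the infimum of all $\sigma\ge0$ such that $e_W\le\sigma e_U$ on $\Pad$ for one of these spaces. Let $\dn_n(U)$ be the infimum of $\varepsilon(W)$ over the same spaces. This is the $n$-width of the error $\Pi_U^\perp z$, and $\dn_{\ell+n}\le\dn_n(U)\le\dn_n$.

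\begin{cor}
\label{cor:sat}
Let Assumption~\emph{\ref{A2}} hold, and let $C$ and $p$ be as in \eqref{eq:main}. Then
\begin{equation*}
M^{-1}\dn_n(U)\le\sigma_n(U)\le C\chi_p\big(\dn_n(U)\big)\quad\text{for all }n.
\end{equation*}
\end{cor}

\begin{proof}
If $e_W\le\sigma e_U$, then $\varepsilon(W)\le\sigma M$. The upper bound follows from Theorem~\ref{thm:sat} and the continuity of $\chi_p$.
\end{proof}

\begin{rem}
In the following examples $d=1$ and $I$ is a single point.
\begin{enumerate}
\item[1)] Smoothness and fast decay of the widths do not imply saturation. Let $z=(a_k\varphi_k)_{k\in\mathbb N}$, where the $\varphi_k$ are bump functions with disjoint supports and $a_k>0$ decays rapidly. Then $z$ is a $C^\infty$ map into $\ell^2(\mathbb N)$, and its widths decay as fast as we like. For any finite-dimensional $U\subset W$, the ratio $e_W/e_U$ on $\{\varphi_k\ne0\}$ tends to one as $k\to\infty$.
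\item[2)] There is no universal $p$ in \eqref{eq:main}. With the Chebyshev polynomials $T_k$ and $r\in\mathbb N$, take $z=(e^{-2r\rho k}T_k^r)_{k\text{ odd}}$ and $U=\{0\}$. If $W$ is spanned by the coordinates with index below $k$, then $\varepsilon(W)$ is comparable to $e^{-2r\rho k}$, while $\lim_{\mu\to0}e_W(\mu)/e_U(\mu)\ge c\,k^re^{-2r\rho k}$. Hence $p\ge r$.
\item[3)] There is no bound in terms of $d$, $\rho$, $M$ and $\varepsilon(W)$ alone. For $z(\mu)=(\mu,\delta)$, $U=\{0\}$ and $W=\mathbb R\times\{0\}$ we have $\varepsilon(W)=\delta$, but $e_W(0)=e_U(0)$.\hfill$\Diamond$
\end{enumerate}
\end{rem}

\begin{rem}
An explicit statement is available outside a small set. Let $0<\varepsilon(W)\le\varepsilon(U)<M$ and $\sigma>0$, and let $\beta$ be the fraction of all $\theta\in[0,\pi]^d$ with $e_W(\cos\theta)>\sigma e_U(\cos\theta)$. We apply Lemma~\ref{lem:prop} to $U$ with $s=1$ and $\tau=\varepsilon(W)/\sigma$. Together with \eqref{eq:gamma} this gives
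\begin{equation*}
\beta\le2d\exp\Big(-\frac{\ln(\sigma\varepsilon(U)/\varepsilon(W))}{c_\rho\ln(M/\varepsilon(U))}\Big).
\end{equation*}
Here no constant depends on $U$.\hfill$\Diamond$
\end{rem}

\subsection{The error estimator}
\label{Sec:4.2}

Let $V^\ell\subset V$ and $V_\circ^\ell\subset\Vc$ be arbitrary spaces of dimension at most $\ell$. For each $\bmu$ let $(y^\ell,q^\ell)\in L^2(0,T;V^\ell\times V_\circ^\ell)$ be any approximation of the solution to \eqref{eq:weak}, and let $E^\ell(\bmu):=|\!|\!|(y-y^\ell,q-q^\ell)|\!|\!|$. With derivatives in the sense of distributions, we define
\begin{equation*}
F^\ell:=V\cap\{(\kappa_2\varphi')':\varphi\in V_\circ^\ell\}\qquad\text{and}\qquad U:=V^\ell\times V_\circ^\ell\times F^\ell.
\end{equation*}
We run Algorithm~\ref{alg} on the map \eqref{eq:z} and set $W:=U+W_{2n}$, so that $\dim W\le3\ell+2n$. With the corresponding solution of \eqref{eq:rom}, the hierarchical estimator is
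\begin{equation*}
\Delta^{\ell,m}(\bmu):=|\!|\!|(y^m-y^\ell,q^m-q^\ell)|\!|\!|.
\end{equation*}
It is computed from the reduced coefficients and precomputed Gram matrices.

\begin{thm}
\label{thm:est}
Let Assumption~\emph{\ref{A1}} hold. There are $C$ and $p$, depending only on the data, on $\tilde f$ and on $V^\ell$, $V_\circ^\ell$, such that the following is true with probability at least $1-\eta$. With $\sigma:=C\chi_p(\bar\varepsilon_{2n})$,
\begin{equation}
\label{eq:est}
\big|\Delta^{\ell,m}(\bmu)-E^\ell(\bmu)\big|\le E^m(\bmu)\le\min\big\{\cqo\bar\varepsilon_{2n},\ \sigma E^\ell(\bmu)\big\}\quad\text{for all }\bmu\in\Pad.
\end{equation}
On the same event, $\bar\varepsilon_{2n}\le8\sqrt{\log_2(8s^d/\eta)}\,M(\dn_n/M)^{1/(1+\gamma)}$ with $d=4$ and $\gamma=\gamma(s,1/2)$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:hol}, Theorem~\ref{thm:alg} applies. We work on the event described there, which gives $\varepsilon(W)\le\bar\varepsilon_{2n}$ and the last assertion. The first inequality in \eqref{eq:est} is the triangle inequality. Proposition~\ref{prop:qo} yields $E^m(\bmu)\le\cqo e_W(\bmu)\le\cqo\bar\varepsilon_{2n}$.

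By \eqref{eq:weak-b}, every $z(\bmu)$ has the form $v=((v_1,v_2,v_3),(\partial_tv_1,0,0))$ with $v_3=(\kappa_2\partial_xv_2)_x$. These relations are linear, closed and independent of $\bmu$, so they hold for all $v\in\Zscr$. Let $|v|$ be the distance of $(v_1,v_2)$ from $L^2(0,T;V^\ell\times V_\circ^\ell)$ in the norm $|\!|\!|\cdot|\!|\!|$. If $|v|=0$, then $\partial_tv_1$ takes values in $V^\ell$ and $v_3$ takes values in $F^\ell$. Hence $v\in L^2(I;U)$. Since $|z(\bmu)|\le E^\ell(\bmu)$, Theorem~\ref{thm:sat} bounds $e_W(\bmu)$ by a multiple of $\chi_p(\bar\varepsilon_{2n})E^\ell(\bmu)$. This proves \eqref{eq:est}.
\end{proof}

\begin{rem}
By Remark~\ref{rem:rates}-2), for fixed $s$ and $\eta$ the number $\sigma$ is as small as we like once $n$ is large. For $\sigma<1$ we obtain
\begin{equation*}
\frac{\Delta^{\ell,m}(\bmu)}{1+\sigma}\le E^\ell(\bmu)\le\frac{\Delta^{\ell,m}(\bmu)}{1-\sigma}\quad\text{for all }\bmu\in\Pad.
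\end{equation*}
The bound $|\Delta^{\ell,m}-E^\ell|\le\cqo\bar\varepsilon_{2n}$ does not involve $C$ or $p$. It is computable once bounds for $\rho$, $M$ and $\cqo$ are known. The event does not depend on $V^\ell$ or $V_\circ^\ell$, so these spaces may be changed afterwards without a new run of Algorithm~\ref{alg}. Note that \cite{APV23} assumes saturation for each state separately, whereas \eqref{eq:est} concerns the pair.\hfill$\Diamond$
\end{rem}

%%-----------------------------
\section{The parameter optimization}
\label{Sec:5}
%%-----------------------------

For data $w\in L^2(0,T;H)$, weights $\alpha^J,\lambda>0$ and a reference parameter $\hat\bmu$, the identification problem in \cite{APV23} is to minimize
\begin{equation*}
\hat J(\bmu):=\frac{\alpha^J}2\|q(\bmu)-w\|^2_{L^2(0,T;H)}+\frac\lambda2\|\bmu-\hat\bmu\|_2^2\quad\text{over }\Pad.
\end{equation*}
Let $\hat J^\ell$ and $\hat J^m$ be obtained by inserting $q^\ell$ and $q^m$. We set $c_J:=c_{\mathsf P}(\alpha^J/2)^{1/2}$, where $\|\varphi\|_H\le c_{\mathsf P}\|\varphi\|_\Vc$ for $\varphi\in\Vc$.

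\begin{prop}
Suppose that \eqref{eq:est} holds. Then
\begin{equation*}
\big|\hat J(\bmu)^{1/2}-\hat J^\ell(\bmu)^{1/2}\big|\le c_J\big(\Delta^{\ell,m}(\bmu)+\cqo\bar\varepsilon_{2n}\big)\quad\text{for all }\bmu\in\Pad.
\end{equation*}
Every global minimizer $\bmu^m$ of $\hat J^m$ satisfies $\hat J(\bmu^m)^{1/2}\le\min_\Pad\hat J^{1/2}+2c_J\cqo\bar\varepsilon_{2n}$.
\end{prop}

\begin{proof}
The number $\hat J^{1/2}$ is a norm of the pair $(q-w,\bmu-\hat\bmu)$. Hence $|\hat J^{1/2}-(\hat J^\ell)^{1/2}|\le c_JE^\ell$, and likewise with $m$ in place of $\ell$. The first claim follows from \eqref{eq:est}. For the second, use the estimate for $\hat J^m$ at $\bmu^m$ and at a minimizer of $\hat J$.
\end{proof}

The first estimate is the kind of cost bound that defines the trust region in \cite{APV23}. The second controls the distance from the globally optimal value.

%%-----------------------------
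\section{Conclusions}
\label{Sec:6}
%%-----------------------------

For analytic dependence on finitely many parameters, the projection error of every reduced space can be saturated. The optimal saturation constant decays like the Kolmogorov width of the error, up to a power of a logarithm. A nearly optimal enrichment is obtained, with high probability, from an expected number of $O(n\log n)$ solves, and snapshot methods cannot do substantially better in the exponent. For the elliptic-parabolic model under Assumption~\ref{A1}, this gives an online-efficient, two-sided hierarchical estimator on the whole parameter set.

Several points remain open. We have not computed $\rho$, $M$ or $\cqo$ for the model problem, and we have not tested the algorithm numerically. Theorems~\ref{thm:alg} and \ref{thm:sat} apply to any discrete solution map that satisfies Assumption~\ref{A2}, but we have not proved a version of Theorem~\ref{thm:est} for the fully discrete scheme of \cite{APV23}. Finally, we do not know whether the logarithmic gap between Theorems~\ref{thm:alg} and \ref{thm:lower} can be closed.

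%%-----------------------------
\appendix
\section{Proofs for the coupled system}
\label{Sec:A}
%%-----------------------------

\subsection{Proof of Proposition~\ref{prop:hol}}
\label{Sec:A.1}

We use the holomorphic implicit function theorem, as in \cite{CCS15}. Let $\mathcal A$ be the self-adjoint operator in $H$ associated with $\hat a^1$. Since $\kappa_1$ is Lipschitz, its domain is $V_2:=\{\varphi\in H^2(\Omega):\varphi'(0)=\varphi'(L)=0\}$. For the equivalent inner product $\langle\cdot\,,\cdot\rangle_H+\hat a^1$ on $V$, the part of $\mathcal A$ in $V$ is self-adjoint and non-negative. It has domain $V_3:=\{\varphi\in V_2:\mathcal A\varphi\in V\}$ and form domain $V_2$. By maximal regularity, $y\mapsto(y_t+\mu_1\mathcal Ay,y(0))$ is an isomorphism from
\begin{equation*}
\Yscr:=H^1(0,T;V)\cap L^2(0,T;V_3)
\end{equation*}
onto $L^2(0,T;V)\times V_2$.

\emph{Regularity.} For $\bmu\in\Pad$ the function $f(y,q)$ is bounded on $Q_T$, so that $y\in C([0,T];V)$. Since $y$ is positive on $\overline Q_T$, the chain rule gives $f(y,q)\in L^\infty(0,T;V)$. As $y_\circ\in V_2$, it follows that $y\in\Yscr$.

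\emph{Local extension.} We complexify all spaces and define
\begin{equation*}
\mathcal F(y,q,\bmu):=\begin{pmatrix}y_t+\mu_1\mathcal Ay-\mu_2f(y,q)\\y(0)-y_\circ\\\mu_3\hat a^2(q,\cdot)+\mu_4f(y,q)-u\,\delta_L\end{pmatrix},
\end{equation*}
where $\delta_L$ is evaluation at $L$. The space $L^\infty(0,T;V)$ is a Banach algebra. By the holomorphic functional calculus, $\mathcal F$ is holomorphic near each real solution, as a map from $\Yscr\times L^\infty(0,T;\Vc)\times\mathbb C^4$ to $L^2(0,T;V)\times V_2\times L^\infty(0,T;V_\circ')$.

Consider the linearized system for increments $(\hat y,\hat q)$ with an arbitrary right-hand side. Since $\partial_qf=\sqrt y\cosh q>0$, its third equation is coercive in $\hat q(t)$, uniformly in $t$. It gives $\hat q(t)=\mathcal K(t)\hat y(t)+r_1(t)$, with uniformly bounded operators $\mathcal K(t):V\to\Vc$ and $r_1\in L^\infty(0,T;\Vc)$. The first equation becomes $\hat y_t+\mu_1\mathcal A\hat y=\mathcal B(t)\hat y+r_2$, where $\mathcal B(t)$ is strongly measurable and uniformly bounded on $V$, and $r_2\in L^2(0,T;V)$. For an initial value in $V_2$, Picard iteration gives a unique mild solution in $C([0,T];V)$. It lies in $\Yscr$ by maximal regularity. So the linearization is invertible, and there is a holomorphic branch of zeros of $\mathcal F$ on a complex ball around each $\bmu\in\Pad$.

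\emph{Global extension.} On a sufficiently small ball, the branch is real for real parameters, by conjugation symmetry, and its $y$-component is positive. By uniqueness it agrees on $\Pad$ with the weak solution. If two such balls meet, their intersection is convex and contains a non-empty relatively open part of $\Pad$. Hence the two branches agree there. We obtain a holomorphic extension of $(y,q)$, and thus of \eqref{eq:z}, to a neighborhood of $\Pad$. All assertions now follow from the compactness of $\Pad$.\qed

\subsection{Proof of Proposition~\ref{prop:qo}}
\label{Sec:A.2}

Below, $c$ denotes constants that are independent of $W$, $\bmu$ and of a number $\delta\in(0,1]$. This number is taken small, depending only on those constants.

\emph{The operator $\mathcal I$.} We construct $\mathcal I$ such that
\begin{equation}
\label{eq:I}
\|g-\mathcal Ig\|_H\le\delta\dist_V(g,F^m)\quad\text{for all }g\in V.
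\end{equation}
Let $\mathcal I_h$ be piecewise linear interpolation on a uniform grid of width $h\le\delta^2/(16L)$, so that $\|g-\mathcal I_hg\|_{C(\overline\Omega)}\le\sqrt h\,\|g\|_V$. Let $F$ be spanned by $(\Id-\mathcal I_h)F^m$ and the constants.

The theorem of Batson, Spielman and Srivastava \cite[Theorem~3.1]{BSS12} implies the following: if finitely many $v_i\in\mathbb R^k$ satisfy $\sum_iv_iv_i^\top=\Id$, then there are $\omega_i\ge0$, at most $4k$ of them non-zero, with $\Id\le\sum_i\omega_iv_iv_i^\top\le9\,\Id$. By Carath\'eodory's theorem there is a finite quadrature rule with positive weights that is exact for products of two functions in $F$. Combining both facts, we find at most $4\dim F$ points $x_i$ and weights $\omega_i>0$ with
\begin{equation*}
\|\varphi\|_H^2\le\sum_i\omega_i\varphi(x_i)^2\le9\|\varphi\|_H^2\quad\text{for all }\varphi\in F.
\end{equation*}
Let $\mathcal J$ be the weighted least squares projection onto $F$; cf.\ \cite{Tem21}. Since $F$ contains the constants, $\sum_i\omega_i\le9L$, and hence $\|\mathcal Jg\|_H\le3\sqrt L\,\|g\|_{C(\overline\Omega)}$. We define $\mathcal I:=\mathcal I_h+\mathcal J(\Id-\mathcal I_h)$. Then $\Id-\mathcal I=(\Id-\mathcal J)(\Id-\mathcal I_h)$ vanishes on $F^m$, and its norm from $V$ to $H$ is at most $4\sqrt{Lh}\le\delta$. This proves \eqref{eq:I}. The number of point values is at most $4\dim W+5+L/h$.

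\emph{Solvability.} For $v,\tilde v\in V^2$, the chain rule and $V\hookrightarrow C(\overline\Omega)$ give
\begin{equation}
\label{eq:chain}
\|\tilde f(v)\|_V\le c(1+\|v\|_{V^2}),\qquad\|\tilde f(v)-\tilde f(\tilde v)\|_V\le c(1+\|v\|_{V^2})\|v-\tilde v\|_{V^2}.
\end{equation}
Since $\tilde f$ is bounded, \eqref{eq:I} implies $\|\mathcal I\tilde f(v)\|_H\le c+c\delta\|v\|_{V^2}$. Testing \eqref{eq:rom-b} with $q^m$ gives $\|q^m\|_V\le c(1+\|y^m\|_V)$ for small $\delta$. We test \eqref{eq:rom-a} with $y^m+y_t^m$ and use Gronwall's lemma. This shows that every solution satisfies $\|y^m(t)\|_V\le R_0$, with $R_0$ independent of $W$, $\bmu$ and $\delta$.

For given $y^m\in V^m$ with $\|y^m\|_V\le2R_0$ and a given value of the input, \eqref{eq:rom-b} has a solution by Brouwer's theorem, because $\mathcal I\tilde f$ is continuous and bounded. Let $q_1,q_2$ be solutions for the data $(y_1,u_1)$, $(y_2,u_2)$, where $|u_i|\le\|u\|_{L^\infty(0,T)}$. We test the difference of the equations with $q_1-q_2$. The monotonicity of $\tilde f$ in its second argument, \eqref{eq:I} and \eqref{eq:chain} yield
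\begin{equation*}
\|q_1-q_2\|_V\le c\,(|u_1-u_2|+\|y_1-y_2\|_V)+c\delta\|q_1-q_2\|_V.
\end{equation*}
For small $\delta$, the solution is therefore unique and Lipschitz in the data. So \eqref{eq:rom-a} is a Carath\'eodory differential equation with a Lipschitz right-hand side on $\{\|y^m\|_V\le2R_0\}$. By the a-priori bound it has a unique solution on $[0,T]$.

\emph{The error estimate.} Let $\bar y$ and $\bar q$ be the orthogonal projections of $y$ and $q$ onto $V^m$ and $V_\circ^m$. Set $\vartheta:=\bar y-y^m$, $\xi:=\bar q-q^m$, $f:=f(y,q)=\tilde f(y,q)$, $f^m:=\tilde f(y^m,q^m)$ and
\begin{equation*}
a(t):=\|y-\bar y\|_V+\|y_t-\bar y_t\|_V+\|q-\bar q\|_V+\dist_V(f,F^m).
\end{equation*}
Since $W\subset V^m\times V_\circ^m\times F^m$, we have $\|a\|_{L^2(0,T)}\le c\,e_W(\bmu)$. Write $f-\mathcal If^m=(f-f^m)+r$ with $r:=f^m-\mathcal If^m$. By \eqref{eq:I}, \eqref{eq:chain} and Proposition~\ref{prop:hol},
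\begin{equation*}
\|r\|_H\le c\delta\,(a+\|\vartheta\|_V+\|\xi\|_V).
\end{equation*}
We subtract \eqref{eq:rom-b} from \eqref{eq:weak-b} and test with $\xi$. By monotonicity, $\langle\tilde f(y^m,\bar q)-f^m,\xi\rangle_H\ge0$. Moreover, $\|f-\tilde f(y^m,\bar q)\|_H\le c(a+\|\vartheta\|_H)$. Hence $\|\xi\|_V\le c(a+\|\vartheta\|_H+\|r\|_H)$. For small $\delta$ it follows that
\begin{equation}
\label{eq:xi}
\|\xi\|_V+\|f-\mathcal If^m\|_H\le c\,(a+\|\vartheta\|_V).
\end{equation}
The difference of the parabolic equations, tested with $\vartheta$, reads
\begin{equation*}
\frac12\frac{\mathrm d}{\mathrm dt}\|\vartheta\|_H^2+\mu_1\hat a^1(\vartheta,\vartheta)=\langle\bar y_t-y_t,\vartheta\rangle_H+\mu_1\hat a^1(\bar y-y,\vartheta)+\mu_2\langle f-\mathcal If^m,\vartheta\rangle_H.
\end{equation*}
By \eqref{eq:xi} and Young's inequality,
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\|\vartheta\|_H^2+c^{-1}\|\vartheta\|_V^2\le c\,(a^2+\|\vartheta\|_H^2).
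\end{equation*}
Since $\vartheta(0)=0$, Gronwall's lemma gives $\|\vartheta\|_{L^2(0,T;V)}\le c\|a\|_{L^2(0,T)}$. By \eqref{eq:xi} the same bound holds for $\xi$. The triangle inequality yields $E^m(\bmu)\le\cqo e_W(\bmu)$.\qed

\end{document}
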